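# Single-Snapshot Nested Virtual Array Completion: A Short Proof of the Exact Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sarangi, Hücümenoğlu and Pal showed that Toeplitz rank minimization completes the virtual array of a $2M$-sensor nested array ($M\ge2$) from one noiseless snapshot, for every configuration of $K$ sources with real amplitudes, if and only if $K\le M$. We give a short, self-contained proof of this theorem. Sufficiency follows from one nonzero minor, located at the first wrong entry of a competing completion. Necessity follows from one geometric sum: $M+1$ equispaced sources of equal amplitude can be rotated without changing the snapshot. This single construction covers every $K>M$ and uses only unit amplitudes.**

***Index Terms*—Nested arrays, array interpolation, Toeplitz matrix completion, rank minimization, array ambiguities.**

## I. Introduction

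A nested array spans the aperture of a uniform linear array (ULA) of $M(M+1)$ elements with only $2M$ sensors [1]. When just one snapshot is available, the missing ULA measurements can be estimated by seeking a Hermitian Toeplitz matrix of least rank that agrees with the data. Sarangi, Hücümenoğlu and Pal [2, Theorem 1] found the exact limit of this method for noiseless data and real amplitudes: it always succeeds with at most $M$ sources, and it can fail with more. Later work examined positive sources [3] and a single positive source in noise [4]. We know of no other proof of the full theorem.

The proof of sufficiency in [2] first bounds the rank of all feasible matrices from below, and then recovers the missing entries by an induction involving column spaces. The converse is split into two ranges of the number $K$ of sources, each with two subcases. For $K>2M$, it takes a null vector of a real matrix and branches on the size of its support. For $M<K\le 2M$, it rotates $K$ equispaced sources. This needs a divisibility lemma about the sensor positions, a rotation angle adapted to them, and several trigonometric sums.

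Both directions have classical relatives. Determining an entry from a vanishing bordered minor is a standard device in the theory of singular extensions of Hankel and Toeplitz matrices [5]; see also [6] for minimal rank completions of banded patterns. A Toeplitz form of Prony's method recovers $K$ sources with real amplitudes from $K+1$ samples [7, Sec. 2.3.2], although rank minimization must also exclude competitors that are not sums of $K$ exponentials. Equispaced frequencies are a known cause of ambiguity in sparse arrays [8], [9], [10].

**Our contributions:** We prove both directions of [2, Theorem 1] using only basic properties of rank and determinants, the invertibility of Vandermonde matrices, and the geometric sum. For sufficiency, we apply the classical bordered-minor device once, which gives optimality and uniqueness together. For necessity, we keep the idea of rotating equispaced sources from [2], but *rotate exactly $M+1$ of them, whatever the value of $K$*. No sensor sits at a positive multiple of $M+1$, so the divisibility lemma, the null-space argument and the case distinctions all become unnecessary.

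**Notations:** Array positions, and the rows and columns of Toeplitz matrices, are numbered from $0$. For $\mathbf u=[u_0,\dots,u_{N-1}]^\top$ with $u_0$ real, put $u_{-n}:=u_n^*$ and $\mathcal T_N(\mathbf u):=[u_{p-q}]_{p,q=0}^{N-1}$. For a set $\mathbb S$ of integers and frequencies $\boldsymbol\omega=(\omega_1,\dots,\omega_K)$, let $\mathbf A_{\mathbb S}(\boldsymbol\omega):=[e^{j\omega_kn}]_{n\in\mathbb S,\,1\le k\le K}$. Frequencies are read modulo $2\pi$, with representatives in $[-\pi,\pi)$.

## II. Problem Formulation

Let $M\ge1$ and $N=M(M+1)$. The virtual ULA is $\mathbb U=\{0,\dots,N-1\}$, and the nested array is its subset

$$\mathbb S_{\rm nest}=\{0,1,\dots,M\}\cup\{m(M+1)-1:\ 2\le m\le M\}.\tag{1}$$

Suppose that $K$ sources have frequencies $\boldsymbol\omega\in[-\pi,\pi)^K$ and amplitudes $\mathbf x\in\mathbb R^K$. Their virtual measurement is $\mathbf y_{\rm full}=\mathbf A_{\mathbb U}(\boldsymbol\omega)\mathbf x$, with entries

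$$y_n=\sum_{k=1}^Kx_ke^{j\omega_kn}.\tag{2}$$

We observe the noiseless snapshot $\mathbf y_{\rm nest}=\mathbf S_{\rm nest}\mathbf y_{\rm full}$, where $\mathbf S_{\rm nest}$ keeps the entries indexed by $\mathbb S_{\rm nest}$. The completion problem is

$$\min_{\mathbf u\in\mathbb C^N}\ \operatorname{rank}\mathcal T_N(\mathbf u)\quad\text{subject to}\quad\mathbf S_{\rm nest}\mathbf u=\mathbf y_{\rm nest}.\tag{P1}$$

Every feasible $\mathbf u$ has $u_0=y_0\in\mathbb R$, so the objective is well defined.

**Key Question:** *Which features of the geometry (1) make $M$ the exact number of sources that (P1) can always handle?*

## III. Exact Threshold for Single-Snapshot Interpolation With Nested Arrays

Because the amplitudes are real, (2) also holds for negative $n$. Therefore

$$\mathcal T_N(\mathbf y_{\rm full})=\mathbf A_{\mathbb U}(\boldsymbol\omega)\operatorname{diag}(\mathbf x)\mathbf A_{\mathbb U}^H(\boldsymbol\omega),\qquad\text{so}\qquad\operatorname{rank}\mathcal T_N(\mathbf y_{\rm full})\le K.\tag{3}$$

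This does not require the frequencies to be distinct.

***Theorem 1 (Sarangi, Hücümenoğlu and Pal [2]):*** In the noiseless model of Section II, the following hold.

(a) If $K\le M$, then for all $\boldsymbol\omega\in[-\pi,\pi)^K$ and $\mathbf x\in\mathbb R^K$, the unique solution of (P1) is $\mathbf y_{\rm full}$.

(b) If $K>M\ge2$, then there are $K$ distinct frequencies $\boldsymbol\omega_0$, nonzero real amplitudes $\mathbf x_0$, and a vector $\widehat{\mathbf y}\ne\mathbf y_{\rm full}=\mathbf A_{\mathbb U}(\boldsymbol\omega_0)\mathbf x_0$ such that

$$\mathbf S_{\rm nest}\widehat{\mathbf y}=\mathbf S_{\rm nest}\mathbf y_{\rm full},\qquad\operatorname{rank}\mathcal T_N(\widehat{\mathbf y})\le K.\tag{4}$$

The condition $M\ge2$ in (b) is implicit in [2] and cannot be dropped: for $M=1$ we have $\mathbb S_{\rm nest}=\mathbb U$, and no measurement is missing.

*Proof:* **(a)** Merging equal frequencies and deleting zero amplitudes leaves $\mathbf y_{\rm full}$ unchanged and cannot increase $K$. We may thus assume that the $\omega_k$ are distinct and the $x_k$ are nonzero. (If no source remains, then $\mathbf y_{\rm full}=\mathbf 0$, the only vector whose Toeplitz matrix has rank zero.)

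Let $\mathbf u\ne\mathbf y_{\rm full}$ be feasible, and let $n\ge0$ be the first index with $u_n\ne y_n$. Positions $0,\dots,M$ are observed, so $n>K$. Consider the minor of $\mathcal T_N(\mathbf u)$ with rows $p=0,\dots,K-1,n$ and columns $q=0,\dots,K$. Every entry except the lower left corner has $|p-q|<n$, and so equals $y_{p-q}$. The minor is therefore $D(u_n)$, where

$$D(t):=\det\left[\begin{array}{c|ccc}y_0&y_{-1}&\cdots&y_{-K}\\ \vdots&\vdots&&\vdots\\ y_{K-1}&y_{K-2}&\cdots&y_{-1}\\ \hline t&y_{n-1}&\cdots&y_{n-K}\end{array}\right].$$

By (2), the upper right $K\times K$ block is

$$\mathbf C=\mathbf V\operatorname{diag}\big(x_1e^{-j\omega_1},\dots,x_Ke^{-j\omega_K}\big)\mathbf V^H,\qquad\mathbf V:=\mathbf A_{\{0,\dots,K-1\}}(\boldsymbol\omega).$$

It is invertible, since $\mathbf V$ is a square Vandermonde matrix with distinct nodes and no $x_k$ is zero. Also $D(y_n)=0$ by (3), since $D(y_n)$ is a minor of $\mathcal T_N(\mathbf y_{\rm full})$ of order $K+1$. Expanding along the first column gives

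$$D(u_n)=D(u_n)-D(y_n)=(-1)^K(u_n-y_n)\det\mathbf C\ne0.\tag{5}$$

Hence $\operatorname{rank}\mathcal T_N(\mathbf u)>K\ge\operatorname{rank}\mathcal T_N(\mathbf y_{\rm full})$, which proves (a).

**(b)** Put $L=M+1\le K$. Take $K$ sources of amplitude $1$ at distinct frequencies, $L$ of which are $2\pi\ell/L$ for $0\le\ell<L$. Let $\widehat{\mathbf y}$ be the virtual measurement obtained by adding $\pi/L$ to these $L$ frequencies and leaving the others fixed. It is also generated by $K$ real sources, so $\operatorname{rank}\mathcal T_N(\widehat{\mathbf y})\le K$ by (3). The fixed sources cancel in the difference:

$$y_n-\widehat y_n=\big(1-e^{j\pi n/L}\big)\sum_{\ell=0}^{L-1}e^{j2\pi\ell n/L}.\tag{6}$$

The first factor vanishes at $n=0$. The geometric sum vanishes whenever $L\nmid n$, which by (1) includes every other sensor position. This proves (4). Finally, $L\in\mathbb U$ because $M\ge2$, and (6) gives $y_L-\widehat y_L=2L\ne0$. $\square$

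The proof of Theorem 1 is complete. We record three things that can be read off from it.

*1) Failure for every $K>M\ge2$.* The argument for the converse in [2], as written, uses $K\le N/2$ to show that $\widehat{\mathbf y}\ne\mathbf y_{\rm full}$. Evaluating (6) at $n=L$ needs no upper bound on $K$. Moreover, with unit amplitudes, $\mathcal T_N(\mathbf y_{\rm full})=\mathbf A_{\mathbb U}(\boldsymbol\omega_0)\mathbf A_{\mathbb U}^H(\boldsymbol\omega_0)$ has rank $\min(K,N)$, which is at least $\operatorname{rank}\mathcal T_N(\widehat{\mathbf y})$. Thus $\mathbf y_{\rm full}$ is indeed not the unique solution of (P1). Both matrices are positive semidefinite, so adding that constraint does not remove the ambiguity.

*2) The role of the geometry.* Part (a) uses only that the array contains $0,\dots,M$. Part (b) uses only that it contains no positive multiple of $M+1$, and that $M+1\in\mathbb U$. These are the features asked for in Section II. The theorem therefore holds for any $N\ge M+2$ and any array in $\{0,\dots,N-1\}$ that contains $0,\dots,M$ and avoids the positive multiples of $M+1$.

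*3) Strict failure.* If $M+2\le K\le N$, then $\mathbf y_{\rm full}$ need not be a minimizer at all. In the proof of (b), give one of the fixed sources frequency $\pi/L$ and amplitude $-1$. Equation (6) is unchanged. This source cancels a rotated source in $\widehat{\mathbf y}$, so $\operatorname{rank}\mathcal T_N(\widehat{\mathbf y})\le K-2$. On the other hand, $\operatorname{rank}\mathcal T_N(\mathbf y_{\rm full})=K$ by (3), because $\mathbf A_{\mathbb U}(\boldsymbol\omega_0)$ has full column rank.

## IV. Numerical Examples

We illustrate both arguments in exact arithmetic for $M=2$. Here $N=6$ and $\mathbb S_{\rm nest}=\{0,1,2,5\}$, so the unknowns are $u_3$ and $u_4$.

First take $K=2$, $\boldsymbol\omega=(0,\pi/2)$ and $\mathbf x=[1,-1]^\top$. Then $\mathbf y_{\rm full}=[0,\,1-j,\,2,\,1+j,\,0,\,1-j]^\top$. For $n=3$, the minor in (5) is

$$\det\begin{bmatrix}0&1+j&2\\1-j&0&1+j\\u_3&2&1-j\end{bmatrix}=2j\,\big(u_3-(1+j)\big).$$

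If $u_3=1+j$, the minor for $n=4$ equals $2j\,u_4$. Every incorrect completion thus has rank at least $3$.

Next take $K=3$ unit sources at $0$ and $\pm2\pi/3$. Rotating them by $\pi/3$ changes $\mathbf y_{\rm full}=[3,0,0,3,0,0]^\top$ into $\widehat{\mathbf y}=[3,0,0,-3,0,0]^\top$. Both vectors give the snapshot $[3,0,0,0]^\top$, and their Toeplitz matrices

$$3\begin{bmatrix}\mathbf I_3&\pm\mathbf I_3\\\pm\mathbf I_3&\mathbf I_3\end{bmatrix}$$

both have rank $3$. For $K=M+1$, as here, the pair is an instance of the construction in [2]. Our examples for larger $K$ arise by adding the same sources to both vectors.

## V. Conclusion

We gave a short proof that, for real amplitudes, one noiseless snapshot and $M\ge2$, Toeplitz rank minimization completes the nested virtual array for all source configurations exactly when $K\le M$. With at most $M$ sources, the first wrong entry of any completion creates a nonzero minor that raises the rank. With more, the configuration may contain $M+1$ equispaced sources of equal amplitude, whose rotation the array cannot detect.
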